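# Voronoi Cells with Ω(n^(d−1)) Vertices for the Nearest Neighbor Decision Rule in the L_p Metric, 1 < p < ∞, p ≠ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Voronoi condensing discards training points without altering the decision boundary of the nearest neighbor rule. Toussaint [To94] remarked that the method is not tied to the Euclidean metric, since Voronoi diagrams can also be built for other Minkowski metrics. We show that the change of metric can be very costly. For fixed $d$, the diagram of $n$ points in general position in $\mathbb R^d$ has $O(n^{\lceil d/2\rceil})$ vertices in the $L_2$ and $L_\infty$ metrics. For every $1<p<\infty$ with $p\ne2$, and every fixed $d\ge3$, we construct $n$ points for which a single $L_p$ cell, and hence a two-class decision boundary, has $\Omega(n^{d-1})$ vertices. For one cell and rational $p$ this exponent is the best possible. For $p=1$ we obtain the exponent $d-O(d/\log d)$. All the examples survive small perturbations. We also show, for each rational $p\ge1$ other than 2, that deciding whether Voronoi condensing keeps a given point is NP-hard when the dimension is part of the input.

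## 1. Introduction

A training set $D$ consists of $n$ feature vectors in $\mathbb R^d$, each with a class label. The *nearest neighbor rule* [CH67] gives a new vector the label of the closest member of $D$. Beginning with Hart [Ha68], many authors have tried to replace $D$ by a smaller *condensed* subset that classifies in much the same way. Tomek [To76] proposed to start from the Gabriel pairs whose labels differ. Toussaint [To94] showed that the points of these pairs can misclassify $D$ itself.

The *Voronoi condensing* of Toussaint, Bhattacharya and Poulsen [TBP84] has no such defect. It keeps the points that have a Voronoi neighbor in another class, and it reproduces the decision boundary exactly. In the Euclidean metric these points can be found in polynomial time in all dimensions [Cl94], [Ep22]. For data in general position they form a smallest subset with the same boundary [RW23]. In [To94] it is observed that the scheme carries over to Minkowski and Laguerre metrics, whose Voronoi diagrams can also be constructed. This leaves two questions. How large are these diagrams? Can the points to be kept still be found efficiently?

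The known answers to the first question agree with the Euclidean case. In the plane, $L_p$ diagrams have linear size [Le80]. In $\mathbb R^d$ the worst-case size is $\Theta(n^{\lceil d/2\rceil})$ for $p=2$ [Kl80], [Au91]. Boissonnat, Sharir, Tagansky and Yvinec [BSTY98] proved the same bound, for points in general position, when $p=\infty$, and also when $p=1$ and $d=3$. For other $p$, several spheres may pass through the same $d+1$ points [IKLM95], [Lê96].

The general upper bound comes from Sharir's theorem [Sh94]: the lower envelope of $n$ partial semi-algebraic functions of $k$ variables, each of constant description complexity, has size $O(n^{k+\varepsilon})$ for every $\varepsilon>0$. For rational $p$ this bounds the diagram by $O(n^{d+\varepsilon})$. Generalized Voronoi diagrams are conjectured to have size at most about $n^{d-1}$ (see [AS00]). Aronov [Ar02] attained $\Omega(n^{d-1})$ with sites that are not points. For points in general position in an $L_p$ metric, we know of no earlier lower bound above $n^{\lceil d/2\rceil}$.

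In this paper we show that points suffice to attain $\Omega(n^{d-1})$ whenever $1<p<\infty$ and $p\neq2$. For these metrics the Euclidean bound therefore fails in every dimension $d\ge4$, however close $p$ is to 2. For $p=1$ it fails in all sufficiently high dimensions. We also answer the second question in the negative for every rational $p\ge1$ other than 2, when the dimension is unrestricted, unless P = NP.

## 2. Voronoi Condensing in a Minkowski Metric

Let $1\le p<\infty$ and write $g(x)=|x|^p$. A *weighted $L_p$ system* in $\mathbb R^k$ is a finite family of functions

$$f_a(x)=\|x-a\|_p^p+w_a=\sum_{i=1}^k g(x_i-a_i)+w_a ,$$

with sites $a\in\mathbb R^k$ and real weights $w_a$. The *cell* of $a$ is the set where $f_a$ is smallest. With zero weights the cells form the $L_p$ Voronoi diagram, and with arbitrary weights they form its Laguerre analogue. Two data points are *Voronoi neighbors* if some $x$ has exactly these two as its nearest points.

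Consider any finite family of continuous functions on $\mathbb R^k$. A point $x$ is a *regular vertex* of the family if

* exactly $k+1$ of the functions attain the minimum at $x$, and
* these functions are $C^1$ near $x$, with affinely independent gradients at $x$.

Their indices form the *defining set* of $x$. Throughout, regular vertices with the same defining set are counted only once.

**Theorem 1:** *Let $1<p<\infty$, $p\ne2$, and $N\ge1$.*

*(a) For every $k\ge2$ there is a weighted $L_p$ system in $\mathbb R^k$ with $kN+1$ sites and at least $N^k$ regular vertices.*

*(b) For every $d\ge3$ there are $(d-1)N+2$ points in $\mathbb R^d$, one of whose $L_p$ Voronoi cells has at least $N^{d-1}$ regular vertices.*

**Theorem 2:** *Let $q,N\ge1$, let $1\le m\le q3^{q-1}$, and put $d=m+3^q+1$. There are $mN+3^q+2$ points in $\mathbb R^d$, one of whose $L_1$ Voronoi cells has at least $N^m$ regular vertices. In particular, for every sufficiently large $d$ one can take $m=d-O(d/\log d)$.*

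**Theorem 3:** *Fix a rational $p\ge1$, $p\ne2$. Given a two-class training set with rational coordinates, whose dimension is part of the input, it is NP-hard to decide whether $L_p$ Voronoi condensing keeps a specified point.*

Adding remote points extends Theorems 1 and 2 to all larger values of $n$. If the owner of the large cell is put in class 1 and all other points in class 2, every vertex counted lies on the decision boundary.

We make repeated use of a standard consequence of the inverse function theorem.

**Persistence.** Suppose that $k$ equations in $k$ unknowns are $C^1$ near a solution at which their Jacobian is nonsingular, and that finitely many strict inequalities between continuous functions hold there. Perturb the equations slightly in $C^1$, and the inequalities slightly in the uniform norm, near that solution. Then there is a nearby nonsingular solution at which the inequalities still hold.

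In particular, regular vertices persist when the sites are moved slightly. For $p>1$ this holds because $g$ is $C^1$. For $p=1$, no coordinate of a regular vertex equals the corresponding coordinate of a defining site, so near the vertex the defining functions change only by constants. Theorems 1 and 2 thus hold on open sets of configurations, and in particular in general position. This matters because degenerate $L_1$ diagrams can be artificially large [BSTY98].

Weights can be traded for one more coordinate, as is familiar for Euclidean power diagrams [Au91].

**Lemma 1:** *Let $1\le p<\infty$. Suppose a weighted $L_p$ system in $\mathbb R^k$ has $n$ sites and $V$ regular vertices, and each site occurs in a defining set. Then there are $n+1$ points in $\mathbb R^{k+1}$, one of whose $L_p$ Voronoi cells has at least $V$ regular vertices.*

**Proof:** Select one vertex for each defining set. Choose $c\in\mathbb R^k$ that differs from every selected vertex in every coordinate. For large $L$ put $\tau=1/(pL^{p-1})$. Take the points $(a,\,L+\tau w_a)$ and the additional point $b=(c,-L)$.

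As $L\to\infty$, the function $(L+\tau s)^p-L^p$ tends to $s$ in $C^1$ on bounded intervals. Hence the $p$-th powers of the distances from $(x,\tau y)$ to our points, less $L^p$, tend to

$$f_a(x)-y\qquad\text{and}\qquad \|x-c\|_p^p+y .$$

Let $x$ be a selected vertex. For exactly one $y$, the last function equals the minimum of the others. Its gradient has last coordinate $+1$, while theirs have last coordinate $-1$. So $(x,y)$ is a regular vertex of the limit family, defined by $b$ and the defining set of $x$. By persistence, all these defining sets occur for large $L$.

The points are distinct, since two coincident points would enter a defining set together with equal gradients. ∎

## 3. The Construction for 1 < p < ∞

Fix $1<p<\infty$ with $p\ne2$, and put

$$\theta=\frac{p-2}{p-1},\qquad \kappa(s)=|1+s|^\theta-1-\theta s\quad(s\ne-1).$$

Then $\theta<1$ and $\theta\ne0$. We need three properties of $\kappa$:

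$$\kappa(s)=O(s^2)\ \text{ as } s\to0,\qquad \kappa(s)=O(|s|)\ \text{ as } |s|\to\infty,\qquad \kappa(s_0)>0\ \text{ for some } s_0. \tag{1}$$

The first two are immediate. For the third, if $p<2$ take $s_0=1$ and use the strict convexity of $(1+s)^\theta$ on $s>-1$. If $p>2$ take $s_0=-2$, which gives $\kappa(s_0)=2\theta$.

For $p=2$ the function $\kappa$ would vanish identically. Its positivity at $s_0$ is closely related to the failure of the Ma–Trudinger–Wang condition in optimal transport [MTW05], which Loeper [Lo09] connected with disconnected cells. We use no result from that theory.

Call a finite family of $C^1$ functions on $\mathbb R^k$ *realizable* if each of its defining sets is also a defining set of one and the same weighted $L_p$ system in $\mathbb R^k$ with the same index set. Realizability is preserved when we

* add the same $C^1$ function to all members,
* multiply all members by the same positive constant, or
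* compose all members with the same diffeomorphism of $\mathbb R^k$.

It is also preserved under limits in $C^1$ on bounded sets. This follows from persistence, because there are only finitely many defining sets.

**Lemma 2:** *Fix real numbers $\lambda_1,\dots,\lambda_m$. Every finite family of functions of $(u,v)\in\mathbb R^m\times\mathbb R$ of the form*

$$F_a(u,v)=\sigma_a v+\sum_{i=1}^m\kappa(\sigma_a\lambda_i)\,u_i^2+\beta_a\cdot u+w_a$$

*is realizable, provided that $\sigma_a\lambda_i\ne-1$ for all $a$ and $i$. Here $\sigma_a,w_a\in\mathbb R$ and $\beta_a\in\mathbb R^m$ are otherwise arbitrary.*

**Proof:** We first show that every family

$$G_a(x,z)=\sum_{i=1}^m g(x_i+\rho_{ai})+\sigma_a z+w'_a \tag{2}$$

is realizable. For large $L$ put

$$\gamma=L^{1-p/2},\qquad h_a=\frac{\sigma_a\gamma}{p(p-1)} .$$

Use the sites $(-\rho_{a1},\dots,-\rho_{am},-L-h_a)$, and write the variable point as $(x,\gamma z)$. After we subtract the common function $g(L+\gamma z)$, the last coordinate contributes

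$$g(L+h_a+\gamma z)-g(L+\gamma z).$$

For bounded $z$, the derivative of this expression is $\gamma h_a\,g''(\xi)$ for some $\xi=L+O(\gamma)$. Since $\gamma/L\to0$ and $\gamma h_a\,g''(L)=\sigma_a$, the derivative tends uniformly to $\sigma_a$. The value at $z=0$ can be absorbed in the weight. Hence (2) is a limit of realizable families.

Next, there is a constant $c=c(p)>0$ such that

$$\tfrac12 g''(\rho)=c\,|g'(\rho)|^\theta\qquad(\rho\ne0).$$

The function $g'$ is a homeomorphism of $\mathbb R$. For small $\varepsilon>0$ we may therefore choose the parameters in (2) by

$$g'(\rho_{ai})=1+\sigma_a\lambda_i+c\varepsilon\beta_{ai},\qquad w'_a=c\varepsilon^2w_a-\sum_i g(\rho_{ai}).$$

As $\varepsilon\to0$ each $\rho_{ai}$ tends to a nonzero limit, near which $g$ is smooth. Taylor's formula gives

$$g(\rho_{ai}+\varepsilon u_i)-g(\rho_{ai})=\varepsilon(1+\sigma_a\lambda_i)u_i+c\varepsilon^2\big(\beta_{ai}u_i+|1+\sigma_a\lambda_i|^\theta u_i^2\big)+O(\varepsilon^3),$$

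where the error is $O(\varepsilon^3)$ in $C^1$ on bounded sets. Now apply the diffeomorphism

$$x=\varepsilon u,\qquad z=-\varepsilon\sum_i\lambda_iu_i+c\varepsilon^2\Big(v-\theta\sum_i\lambda_iu_i^2\Big).$$

The terms $\varepsilon\sigma_a\lambda_iu_i$ cancel, and we obtain

$$G_a=\varepsilon\sum_iu_i+c\varepsilon^2\sum_iu_i^2+c\varepsilon^2F_a(u,v)+O(\varepsilon^3).$$

The first two terms do not depend on $a$. Subtract them, divide by $c\varepsilon^2$, and let $\varepsilon\to0$. ∎

Each function in Lemma 2 has just one parameter, $\sigma_a$, with which to control $m$ quadratic coefficients. This is enough to make any chosen coefficient dominate. By (1), the ratio $\kappa(s)/|s|^{3/2}$ tends to zero both at the origin and at infinity, so it picks out one scale from a rapidly decreasing sequence $\lambda_i$.

**Proof of Theorem 1:** Put $m=k-1$. We choose three parameters $M$, $\eta$ and $\delta$, in that order.

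Let $M>2$. Apply Lemma 2 with $\lambda_i=M^{-i}$, and replace $u_i$ by $M^{3i/4}u_i$. It follows that any finite family of functions

$$\sigma v+\sum_{i=1}^m\kappa(\sigma M^{-i})\,M^{3i/2}u_i^2+\beta\cdot u+w,\qquad \sigma M^{-i}\neq-1\ \text{ for all } i, \tag{3}$$

is realizable.

*Step 1: one group of $N$ functions for each $u_j$.* For $1\le j\le m$ put $\sigma_j=s_0M^j$. This value is permitted in (3), since $s_0\in\{1,-2\}$ and $M>2$. For $\sigma=\sigma_j$ the coefficient of $u_i^2$ in (3) equals $\kappa(s_0)M^{3j/2}c_{j-i}$, where

$$c_l=\frac{\kappa(s_0M^l)}{\kappa(s_0)\,M^{3l/2}} .$$

We have $c_0=1$. By (1), $c_l=O(M^{-|l|/2})$ as $M\to\infty$, for each $l\ne0$. For $1\le t\le N$ define

$$P_{j,t}(u)=(u_j-t)^2-\frac1{16}+\sum_{i\ne j}c_{j-i}u_i^2,$$

$$F_{j,t}(u,v)=\sigma_jv+\kappa(s_0)M^{3j/2}P_{j,t}(u).$$

Each $F_{j,t}$ has the form (3).

Let $\mathbf t=(t_1,\dots,t_m)\in\{1,\dots,N\}^m$, and consider the system

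$$P_{j,t_j}(u)=0\quad(1\le j\le m),\qquad P_{j,t}(u)>0\quad(t\ne t_j). \tag{4}$$

As $M\to\infty$, $P_{j,t}$ tends to $(u_j-t)^2-1/16$. The limiting system has the nonsingular solution $u_j=t_j+1/4$, at which all the other left-hand sides are at least $1/2$. By persistence we can fix $M$ so that (4) has a nonsingular solution for every $\mathbf t$.

*Step 2: $N$ nearby levels of $v$.* For $1\le l\le N$ consider the following system in $(u,v)$:

$$v+\eta\big(l-\tfrac12\big)=0,\qquad F_{j,t_j}=0\quad(1\le j\le m),\qquad F_{j,t}>0\quad(t\ne t_j). \tag{5}$$

For $\eta=0$ it has a nonsingular solution, by (4) and because $\kappa(s_0)>0$. Fix $\eta>0$ so small that (5) has a nonsingular solution for every pair $(\mathbf t,l)$.

*Step 3: a last group whose cells meet at these levels.* For $0\le l\le N$ and $\delta>0$ let

$$E_l(u,v)=\delta l\,v+\sum_{i=1}^m\kappa(\delta lM^{-i})M^{3i/2}u_i^2+\tfrac12\delta\eta l^2 .$$

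This has the form (3) with $\sigma=\delta l$. Since $\kappa(s)=O(s^2)$, as $\delta\to0$ we have

$$E_l\to0,\qquad E_l/\delta\to e_l:=lv+\tfrac12\eta l^2$$

in $C^1$ on bounded sets. Note that $e_l-e_{l-1}=v+\eta(l-\frac12)$. Where this difference vanishes,

$$e_{l'}-e_l=\tfrac12\eta\,(l'-l)(l'-l+1),$$

which is positive for every integer $l'\notin\{l-1,l\}$.

For each $\mathbf t$ and each $1\le l\le N$, consider the $m+1$ equations

$$\frac{E_l-E_{l-1}}{\delta}=0,\qquad F_{j,t_j}-E_l=0\quad(1\le j\le m),$$

together with the inequalities

$$\frac{E_{l'}-E_l}{\delta}>0\quad(l'\ne l-1,l),\qquad F_{j,t}-E_l>0\quad(t\ne t_j).$$

As $\delta\to0$ this system tends to (5), with additional inequalities that we have just verified. So for small $\delta$ it has a nonsingular solution for every $(\mathbf t,l)$.

Such a solution is a regular vertex of the family of all the $E_l$ and $F_{j,t}$, defined by

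$$E_{l-1},\ E_l,\ F_{1,t_1},\ \dots,\ F_{m,t_m}.$$

This gives $N^{m+1}=N^k$ different defining sets. The family has $mN+N+1=kN+1$ members, and it is realizable. Part (a) follows. Every member occurs in a defining set, so Lemma 1 with $k=d-1$ gives part (b). ∎

## 4. The Construction for p = 1

The $L_1$ metric has no curvature to exploit. Instead, write $x_+=\max(x,0)$ and use the identity $|x-a|=2(x-a)_+-x+a$. If a coordinate of a site is placed far to the right or far to the left of a bounded box, then on that box $(x_i-a_i)_+$ equals $0$ or $x_i-a_i$.

Call a function *admissible* if it is a constant plus one term for each coordinate, the term for $x_i$ being $0$, $x_i$, or $(x_i-a_i)_+$ for some $a_i$. On any given bounded box, a finite family of admissible functions agrees with a weighted $L_1$ system, up to a factor 2 and a common linear function.

Admissible functions are monotone. To produce oscillation we subtract $x_j/2$ from $(x_j-a)_+$, which requires obtaining many coefficients $1/2$ from linear forms with coefficients 0 and 1. We do this with tensor powers of a matrix of determinant 2. The logarithmic gain resembles that of coin-weighing matrices [Li65].

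**Proof of Theorem 2:** Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and put

$$h_1=(1,1,0),\qquad h_2=(0,1,1),\qquad h_3=(1,0,1).$$

Let $y_1,y_2,y_3$ be the dual basis, so that $h_i\cdot y_j$ is 1 if $i=j$ and 0 otherwise. Then $y_1=(\frac12,\frac12,-\frac12)$ and $e_1\cdot y_1=\frac12$.

Put $r=3^q$. For $0\le s\le q$ and $\omega\in\{1,2,3\}^q$, define vectors in $\mathbb R^r$ by

$$H_{s,\omega}=h_{\omega_1}\otimes\dots\otimes h_{\omega_s}\otimes e_{\omega_{s+1}}\otimes\dots\otimes e_{\omega_q},$$

$$Y_{s,\omega}=y_{\omega_1}\otimes\dots\otimes y_{\omega_s}\otimes e_{\omega_{s+1}}\otimes\dots\otimes e_{\omega_q}.$$

Inner products of types $h\cdot y$, $h\cdot e$ and $e\cdot e$ are all 0 or 1. Therefore

$$H_{s',\omega'}\cdot Y_{s,\omega}\in\{0,1\}\qquad\text{whenever } s'\ge s. \tag{6}$$

There are $q3^{q-1}$ pairs $(s,\omega)$ with $1\le s\le q$ and $\omega_s=1$. Let $I$ consist of $m$ of them. For $i=(s,\omega)\in I$ put

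$$s(i)=s,\qquad A_i=H_{s-1,\omega},\qquad B_i=Y_{s,\omega}.$$

By (6), and by direct multiplication when $s(i)=s(j)$,

$$A_i\cdot B_j\ \begin{cases}\in\{0,1\}&\text{if } s(i)>s(j),\\ =0&\text{if } s(i)=s(j),\ i\ne j,\\ =\frac12&\text{if } i=j.\end{cases} \tag{7}$$

Give $\mathbb R^{m+r}$ the coordinates $x_i$ for $i\in I$ and $z_\omega$ for $\omega\in\{1,2,3\}^q$. Set

$$X=\sum_{i\in I}x_iA_i+\sum_\omega z_\omega H_{q,\omega}\in\mathbb R^r .$$

The vectors $H_{q,\omega}$ form a basis, so $(x,X)$ is another linear coordinate system.

For large $M$, take the family consisting of the zero function, the $r$ coordinates of $X$, and the functions

$$f_{j,t}=X\cdot B_j-\sum_{s(i)<s(j)}(A_i\cdot B_j)x_i+\tfrac12\big|x_j-tM^{s(j)}\big|-\tfrac18M^{s(j)}$$

for $j\in I$ and $1\le t\le N$.

All these functions are admissible in the coordinates $(x,z)$. For the coordinates of $X$ this holds because the $H_{s,\omega}$ are 0–1 vectors. In $f_{j,t}$, every variable other than $x_j$ has coefficient 0 or 1, by (6) and (7). The term in $x_j$ has the form

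$$\tfrac12x_j+\tfrac12|x_j-a|=(x_j-a)_++\tfrac12a .$$

Restrict to the subspace $X=0$ and write $x_i=M^{s(i)}u_i$. Then $M^{-s(j)}f_{j,t}$ equals

$$\tfrac12|u_j-t|-\tfrac18$$

plus a linear form in $u$ whose coefficients are $O(1/M)$. Choose any $t_j\in\{1,\dots,N\}$ for each $j\in I$. By persistence, for large $M$ the system

$$f_{j,t_j}=0\quad(j\in I),\qquad f_{j,t}>0\quad(t\ne t_j)$$

has a nonsingular solution on $X=0$ near $u_j=t_j+1/4$.

At this point the minimum is attained by exactly $1+r+m$ functions: zero, the coordinates of $X$, and the $f_{j,t_j}$. In the coordinates $(x,X)$, the Jacobian of the last $r+m$ of them is block triangular with nonsingular diagonal blocks. The point is thus a regular vertex, and we obtain $N^m$ different defining sets.

Realize the family by a weighted $L_1$ system on a box containing these vertices in its interior. It has $mN+r+1$ sites, each occurring in a defining set, and Lemma 1 proves the first assertion.

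For the second assertion, given a large $d$, let $q$ be the least integer with $q3^{q-1}\ge d$. Then $q=\Theta(\log d)$ and $3^q<9d/(q-1)$. So $m=d-3^q-1$ is permitted, and it equals $d-O(d/\log d)$. ∎

For example, $q=4$ and $m=84$ give $\Omega(n^{84})$ vertices in dimension 166, where the Euclidean bound is $O(n^{83})$.

## 5. Deciding Which Points to Keep

A large diagram does not by itself make condensing hard. In the Euclidean metric, whether two points are Voronoi neighbors can be decided by linear programming, without building the diagram. We now show that this test becomes NP-hard in the other metrics. A related contrast between $L_1$ and $L_2$ is known for the problem of finding the nearest differently classified vector [BKRSV25].

**Proof of Theorem 3:** We reduce from the NP-complete problem of deciding whether a graph on $k$ vertices, with $k\ge4$ even, has an independent set of size $k/2$.

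We construct points in $\mathbb R^{k+1}$, among them $b$ and $b'$, with $b'$ the only point of its class. If the independent set exists, some location will have exactly $b$ and $b'$ as its nearest points. Otherwise no location will have both among its nearest points. Thus $b$ is kept exactly when the independent set exists. Write $\mathbf 1_S\in\mathbb R^k$ for the indicator vector of $S$, and $\mathbf 1$ for the all-ones vector.

*The case $p=1$.* Take $b=(0,0)$, $b'=(\mathbf 1,0)$, the point $(\frac12\mathbf 1,\frac14)$, and a point $(\mathbf 1_{\{i,j\}},\frac14)$ for each edge $ij$.

Suppose that $b$ and $b'$ are both nearest to some location. Project it coordinatewise onto $[0,1]^k\times\{0\}$. Its distances to $b$ and $b'$ drop by the full distance moved, so both remain nearest. A point $(x,0)$ of this box has $b$ and $b'$ among its nearest points exactly when

$$\sum_ix_i=\frac k2,\qquad \sum_i\min(x_i,1-x_i)\le\frac14,\qquad x_i+x_j\le\frac98\ \text{ for each edge } ij .$$

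Rounding such an $x$ gives an independent set of size $k/2$. Conversely, the indicator vector of such a set satisfies the equation and satisfies all the inequalities strictly.

*The case $p>1$.* The functions $A(x)=g(x)-g(x-1)$ and $B(x)=A(x+1)$ are $C^1$ bijections of $\mathbb R$ with positive derivatives. We have $A'(x)\sim p(p-1)|x|^{p-2}$ as $|x|\to\infty$. The ratio $R=B'/A'$ is therefore continuous and tends to 1 at both ends of the line. It is smooth off $\{-1,0,1\}$. It is not constant, since otherwise $A'$ would be periodic, which is impossible for $p\ne2$. Hence $R'>0$ on some interval $[\xi_0,\xi_1]$ that has rational endpoints, avoids $\{-1,0,1\}$, and depends only on $p$.

Define a new coordinate $y$ and an increasing $C^1$ function $\Phi$ by

$$y=\frac{A(x)-A(\xi_0)}{A(\xi_1)-A(\xi_0)},\qquad \Phi(y)=\frac{B(x)-B(\xi_0)}{B(\xi_1)-B(\xi_0)} .$$

Then $\Phi(0)=0$, $\Phi(1)=1$ and $\Phi'>0$. Moreover $\Phi''$ is continuous and positive on $[0,1]$. So for some $c>0$,

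$$\Phi(y)\le y-c\,y(1-y)\qquad(0\le y\le1). \tag{8}$$

Let $f_0(x)=\|x\|_p^p$. For the weighted site $a=\mathbf 1_S$, the condition $f_a\ge f_0$ is an upper bound on $\sum_{i\in S}y_i$. For $a=-\mathbf 1_S$ it is a lower bound on $\sum_{i\in S}\Phi(y_i)$. In each case the weight lets us choose the bound freely. With weights of size $O(k)$ we can therefore express the conditions

$$y_i\le1,\quad \Phi(y_i)\ge0,\quad y_i+y_j\le1\ \ (ij\text{ an edge}),\quad \sum_iy_i\le\frac k2,\quad \sum_i\Phi(y_i)\ge\frac k2 . \tag{9}$$

Choose an integer $H=O(k)$ with $H^p>1+\max|w_a|$. Take $b=(0,H)$, $b'=(0,-H)$, and a point $(a,h_a)$ for each site $a$ used in (9). The bisector of $b$ and $b'$ is the hyperplane $x_{k+1}=0$. On it, the point $(a,h_a)$ acts as the site $a$ with weight $h_a^p-H^p$, and $b$ acts as $f_0$.

Let $\eta=c_1/k$, where $c_1>0$ is a small constant depending only on $p$. Choose rational numbers $h_a$ so that each inequality in (9) is relaxed by an amount between $\eta$ and $2\eta$. This needs $O(\log k)$ bits per point, and takes polynomial time since $p$ is a fixed rational.

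The indicator vector of an independent set of size $k/2$, taken as $y$, satisfies all the relaxed inequalities strictly.

Conversely, suppose that $y$ satisfies the relaxed inequalities. Each $y_i$ is within $O(\eta)$ of $[0,1]$. Moving it to the nearest point of that interval changes $y_i$ and $\Phi(y_i)$ by $O(\eta)$. After this change, (8) gives

$$c\sum_iy_i(1-y_i)\le\sum_iy_i-\sum_i\Phi(y_i)=O(k\eta).$$

So $y$ is within $L_1$ distance $O(k\eta)$ of a 0–1 vector, which satisfies (9) up to errors $O(k\eta)$. For small $c_1$ these errors are less than 1. By integrality the vector satisfies (9) exactly, and it indicates an independent set of size $k/2$. ∎

## 6. Concluding Remarks

For rational $p$, both exponents in Theorem 1 are the best possible. For part (a) this is Sharir's bound [Sh94]. For part (b), strict convexity implies that a ray from a site crosses its bisector with any other site at most once. The boundary of a cell is then the lower envelope of $n-1$ partial semi-algebraic functions of the direction, so it has $O(n^{d-1+\varepsilon})$ regular vertices. By comparison, a Euclidean cell is a convex polyhedron with $O(n^{\lfloor d/2\rfloor})$ vertices. For the whole unweighted diagram a gap remains between $\Omega(n^{d-1})$ and $O(n^{d+\varepsilon})$. Theorem 1 shows that the conjectured exponent $d-1$ cannot be lowered by restricting the sites to points.

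There are never more than $\binom n{d+1}$ defining sets. Theorems 1 and 2, together with [Kl80] and [BSTY98], therefore determine the worst-case exponent for the number of vertices to first order in $d$, for every $1\le p\le\infty$ and points in general position. It is $(\frac12+o(1))d$ when $p=2$ or $p=\infty$, and $(1+o(1))d$ for every other $p$. We do not know whether the loss of order $d/\log d$ for $p=1$ is necessary, nor the least dimension in which $L_1$ exceeds the Euclidean bound.

These are worst-case results. The examples use widely separated scales and say nothing about typical training sets. Tomek's Gabriel pairs, defined by diametral balls, can still be listed with $O(n^3)$ distance comparisons in every Minkowski metric. Theorem 3 shows that, for rational $p\ne2$ and unrestricted dimension, no polynomial-time procedure can complete their endpoints to the Voronoi-condensed set unless P = NP.

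## References

[Ar02] B. Aronov, "A lower bound on Voronoi diagram complexity," *Information Processing Letters*, vol. 83, 2002.

[AS00] P. K. Agarwal and M. Sharir, "Arrangements and their applications," in *Handbook of Computational Geometry*, North-Holland, 2000.

[Au91] F. Aurenhammer, "Voronoi diagrams: a survey of a fundamental geometric data structure," *ACM Computing Surveys*, vol. 23, 1991.

[BKRSV25] P. Barceló, A. Kozachinskiy, M. Romero Orth, B. Subercaseaux and J. Verschae, "Explaining k-nearest neighbors: abductive and counterfactual explanations," *PODS*, 2025.

[BSTY98] J.-D. Boissonnat, M. Sharir, B. Tagansky and M. Yvinec, "Voronoi diagrams in higher dimensions under certain polyhedral distance functions," *Discrete & Computational Geometry*, vol. 19, 1998.

[CH67] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Transactions on Information Theory*, vol. 13, 1967.

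[Cl94] K. L. Clarkson, "More output-sensitive geometric algorithms," *FOCS*, 1994.

[Ep22] D. Eppstein, "Finding relevant points for nearest-neighbor classification," *Symposium on Simplicity in Algorithms*, 2022.

[Ha68] P. E. Hart, "The condensed nearest neighbor rule," *IEEE Transactions on Information Theory*, vol. 14, 1968.

[IKLM95] C. Icking, R. Klein, N.-M. Lê and L. Ma, "Convex distance functions in 3-space are different," *Fundamenta Informaticae*, vol. 22, 1995.

[Kl80] V. Klee, "On the complexity of d-dimensional Voronoi diagrams," *Archiv der Mathematik*, vol. 34, 1980.

[Le80] D. T. Lee, "Two-dimensional Voronoi diagrams in the $L_p$-metric," *Journal of the ACM*, vol. 27, 1980.

[Lê96] N.-M. Lê, "On Voronoi diagrams in the $L_p$-metric in $\mathbb R^D$," *Discrete & Computational Geometry*, vol. 16, 1996.

[Li65] B. Lindström, "On a combinatorial problem in number theory," *Canadian Mathematical Bulletin*, vol. 8, 1965.

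[Lo09] G. Loeper, "On the regularity of solutions of optimal transportation problems," *Acta Mathematica*, vol. 202, 2009.

[MTW05] X.-N. Ma, N. S. Trudinger and X.-J. Wang, "Regularity of potential functions of the optimal transportation problem," *Archive for Rational Mechanics and Analysis*, vol. 177, 2005.

[RW23] J. Rohrer and S. Weber, "Reducing nearest neighbor training sets optimally and exactly," arXiv:2302.02132, 2023.

[Sh94] M. Sharir, "Almost tight upper bounds for lower envelopes in higher dimensions," *Discrete & Computational Geometry*, vol. 12, 1994.

[TBP84] G. T. Toussaint, B. K. Bhattacharya and R. S. Poulsen, "The application of Voronoi diagrams to nonparametric decision rules," *Computer Science and Statistics: 16th Symposium on the Interface*, 1984.

[To76] I. Tomek, "Two modifications of CNN," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. 6, 1976.

[To94] G. T. Toussaint, "A counter-example to Tomek's consistency theorem for a condensed nearest neighbor decision rule," *Pattern Recognition Letters*, vol. 15, 1994.
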